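# Curable and Incurable Trend Reversals in Regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiesmann and Larsen observed that $\ell^2$-regularization can reverse a trend in a binary contingency table. We ask whether a different penalty removes these pathological regularization regimes from logistic regression. For two features it does: a convex penalty is free of reversals on all tables if and only if it is a function of the $\ell^1$-norm. For $p\ge3$ features there is an open set of feature distributions on which every convex penalty reverses some trend, even a penalty designed for that distribution. We show that a differentiable cure exists exactly when each feature has an affine conditional expectation given the others. Finally, we prove that the feature distribution of a uniformly random table admits a cure with probability $\exp(-2^{p+O(\log p)})$. For least squares, by contrast, a cure always exists.

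## 1. Introduction

A penalty is meant to weaken the trends that a model finds in the data. Wiesmann and Larsen [WL24] showed that it can also reverse them, already in $2\times2\times2$ contingency tables. They call the set of regularization parameters at which this happens a *pathological regularization regime*, and they advise choosing the parameter outside of it.

We ask whether the pathology can be cured instead: is there a penalty whose pathological regimes are empty whatever the outcomes turn out to be? The penalty may depend on the distribution of the features, as it does whenever features are standardized.

For least squares the answer is yes. If $\Sigma$ is the covariance matrix of the features, Zellner's penalty $\beta^T\Sigma\beta$ [Zel86] divides all slopes by the same positive number. For logistic regression, we show that the answer is yes for two features and almost always no for many features.

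### 1.1. Illustrating Example

Consider three binary features with the following outcome counts.

| $X_1$ | $X_2$ | $X_3$ | $Y=0$ | $Y=1$ |
|:-:|:-:|:-:|--:|--:|
| 0 | 0 | 0 | 797 | 203 |
| 1 | 1 | 0 | 1 | 999 |
| 1 | 0 | 1 | 101 | 899 |
| 0 | 1 | 1 | 101 | 899 |

The features are balanced and pairwise independent, so in least squares neither ridge nor lasso could reverse a sign. Unregularized logistic regression fits the four rates exactly and gives
$$\hat\beta_3=\tfrac12\big(2\operatorname{logit}0.899-\operatorname{logit}0.999-\operatorname{logit}0.203\big)\approx-0.58 .$$
Now add $c\|\beta\|_1$ with $c=0.0495$ to the average loss. The estimate has intercept $0$ and slopes $(\log3,\log3,\log\frac43)$. Indeed, the residuals are then $(-0.297,0.099,0.099,0.099)$, and they satisfy the optimality condition (1) below. Thus $\hat\beta_3\approx0.29$, and the third trend is reversed.

Theorem 11 shows that the lasso is not to blame. For all positive feature distributions close to this one, every convex penalty fails on some outcomes.

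**Definition 1 (informal).** A penalty *cures* a feature distribution if no table with that distribution has a pathological regularization regime.

We prove the following:

- a differentiable cure exists if and only if each feature has an affine conditional expectation given the others (§3.2);
- up to reparametrization, the lasso is the only penalty that cures all distributions of two features (§3.3);
- for every $p\ge3$, an open set of distributions has no cure (§3.4);
- the proportion of curable distributions is doubly exponentially small in $p$, with nearly matching upper and lower bounds (§4).

### 1.2. Prior Work

The closest work is [WL24]. It treats the $\ell^2$-penalty, exactly for least squares and numerically for logistic regression, and it suggests studying other penalties.

For least squares, Tibshirani [Tib96] noted that the lasso preserves signs for two standardized predictors but need not do so for three. Its paths are monotone under the positive cone condition of [EHJT04], and more generally when the inverse Gram matrix is diagonally dominant [DSB+11]. These are sufficient conditions for one penalty and a quadratic loss. We know of no earlier result for logistic regression that characterizes or rules out sign-preserving penalties among all convex ones. Signs can of course be enforced by first looking at the outcomes, as in the nonnegative garrote [Bre95].

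Owen and Roediger [OR14] determine the sign of the unregularized logistic slope for one predictor. Affine conditional expectations are a familiar sufficient condition for robustness to a misspecified link function [LD89]. In Theorem 7 a condition of this kind is also necessary. Rudas [Rud14] asks a question similar in spirit to ours, namely which measures of association avoid Simpson's paradox.

## 2. Preliminaries

We fix notation for tables (§2.1) and penalized logistic regression (§2.2), define cures (§2.3), and recall a formula from least squares (§2.4).

### 2.1. Data

Let $p\ge2$ and $\Omega=\{0,1\}^p$. A *table* is a pair $(\pi,y)$. The *design* $\pi$ is a positive probability vector on $\Omega$, and $y\in(0,1)^\Omega$ lists the rates of the outcome $Y=1$ in the cells. Expectations refer to $X\sim\pi$. We write $\tilde x=(1,x)$ and $\Sigma=\operatorname{Cov}(X)$. Tables of positive integer counts correspond to rational $(\pi,y)$.

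### 2.2. Penalized Logistic Regression

A *penalty* is a convex function $R\colon\mathbb R^p\to\mathbb R$ with $R(0)=0$ and $R(\beta)>0$ for $\beta\ne0$. Its sublevel sets are compact. Its subdifferential $\partial R$ is nonempty and locally bounded, and has a closed graph [Roc70]. Every subgradient $g$ at a point $\beta\neq0$ is nonzero, since $g\cdot\beta\ge R(\beta)$.

Write $\theta=(\beta_0,\beta)$. As in [WL24], the intercept $\beta_0$ is not penalized. For $c\ge0$, the estimate $\hat\theta(c)=(\hat\beta_0(c),\hat\beta(c))$ minimizes
$$\mathbb E\big[\log(1+e^{\theta\cdot\tilde X})-y_X\,\theta\cdot\tilde X\big]+cR(\beta).$$
This function is strictly convex and coercive, so the estimate is unique and continuous in $(\pi,y,c)$. Put $\sigma(t)=1/(1+e^{-t})$ and $m(\theta)=\mathbb E[\sigma(\theta\cdot\tilde X)\tilde X]$. Then $\theta=\hat\theta(c)$ if and only if
$$\mathbb E[y_X\tilde X]=m(\theta)+c\,(0,g)\quad\text{for some }g\in\partial R(\beta).\tag{1}$$

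The Jacobian $F(\theta)=\mathbb E[\sigma'(\theta\cdot\tilde X)\tilde X\tilde X^T]$ of $m$ is positive definite. By (1) with $c=0$, the map $m$ is therefore a diffeomorphism onto the open set
$$\mathcal M=\{\mathbb E[y_X\tilde X]: y\in(0,1)^\Omega\}.$$
For $t\in\mathcal M$, let $b(t)\in\mathbb R^p$ be the slope part of $m^{-1}(t)$. Then $\hat\beta(0)=b(\mathbb E[y_X\tilde X])$, and
$$\frac{d}{dc}\Big|_{c=0}b\big(m(\theta)+c(0,g)\big)=H(\theta)^{-1}g.\tag{2}$$
Here $H(\theta)$ is the Schur complement of the intercept entry of $F(\theta)$. It is a positive multiple of the covariance matrix of $X$ under weights proportional to $\pi_x\sigma'(\theta\cdot\tilde x)$.

### 2.3. Pathological Regimes and Cures

The trend indicator of [WL24] is the fitted probability at $X_i=0$ minus that at $X_i=1$, with the other features fixed. Its sign is that of $-\hat\beta_i(c)$. The pathological regularization regime for the trend in $X_i$ is thus
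$$\mathcal P_i=\{c>0:\hat\beta_i(c)\hat\beta_i(0)<0\}.$$

**Definition 2.** A penalty *cures* $\pi$ if $\mathcal P_1,\dots,\mathcal P_p$ are empty for every table $(\pi,y)$. For $0<\varepsilon\le\frac12$, it *$\varepsilon$-cures* $\pi$ if this holds whenever $|y_x-\frac12|<\varepsilon$ for all $x$. A design is *curable* if some penalty cures it.

Let $\mathcal M_\varepsilon\subseteq\mathcal M$ be the open set obtained from these restricted $y$. A cure is the same as a $\frac12$-cure, and $\mathcal M_{1/2}=\mathcal M$.

A reversal persists under small changes of $y$. So if $\pi$ is rational, any failure to cure it is witnessed by a table of integer counts.

### 2.4. Weighted Least Squares

Let $A$ be an $n\times d$ matrix of rank $d$. A *basis* is a set $B$ of $d$ rows with $\det A_B\ne0$. For $t\in\mathbb R^d$, let $P_Bt$ be the unique vector $r\in\mathbb R^n$ supported on $B$ with $A^Tr=t$.

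**Proposition 3** (Jacobi's formula, see [BT90])**.** *For $W=\operatorname{diag}(w)$ with $w>0$, the matrix $P_W=WA(A^TWA)^{-1}$ is the convex combination of the $P_B$ with weights proportional to $(\det A_B)^2\prod_{j\in B}w_j$.*

Note that $P_WA^T$ fixes every vector in the range of $WA$.

## 3. Main Results

We derive a necessary and a sufficient condition for a cure in §3.1. They are applied to differentiable penalties in §3.2, to two features in §3.3, and to three or more features in §3.4.

### 3.1. Two Tests for a Cure

The necessary condition reads (1) backwards: we prescribe the regularized estimate and then construct the data. Its strength is that a single subgradient has to work for all intercepts.

**Lemma 4.** *Suppose that $R$ $\varepsilon$-cures $\pi$, and let $\beta\in\mathbb R^p$.*

*(a) If $g\in\partial R(\beta)$, $c>0$ and $t=m(\beta_0,\beta)+c(0,g)\in\mathcal M_\varepsilon$, then $\beta_ib_i(t)\ge0$ for all $i$.*

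*(b) Let $s\in\{0,\pm1\}^p$ vanish on the support of $\beta$. There is $g\in\partial R(\beta)$, depending only on $R$, $\beta$ and $s$, such that for all $i$, all $\beta_0$ and all $c>0$,*
$$s_i\,b_i\big(m(\beta_0,\beta)+c(0,g)\big)\ge0$$
*whenever the argument lies in $\mathcal M_\varepsilon$. Moreover, if $m(\beta_0,\beta)\in\mathcal M_\varepsilon$, then*
$$s_i\big(H(\beta_0,\beta)^{-1}g\big)_i\ge0 .$$

*Proof.* For (a), choose $y$ with $|y_x-\frac12|<\varepsilon$ and $\mathbb E[y_X\tilde X]=t$. By (1), $\hat\beta(c)=\beta$ and $\hat\beta(0)=b(t)$.

For (b), let $g$ be a limit point of subgradients at $\beta+s/k$ as $k\to\infty$. Apply (a) at these points and pass to the limit, using that $\mathcal M_\varepsilon$ is open. This gives the first inequality. Its left side vanishes at $c=0$, so the second follows from (2). ∎

For the sufficient condition, let $\psi_i(x)=\mathbb P(X_i=1\mid X_j=x_j\text{ for all }j\ne i)$. Given a table and $c>0$, put
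$$r_x=\pi_x\big(\sigma(\hat\theta(0)\cdot\tilde x)-\sigma(\hat\theta(c)\cdot\tilde x)\big),\qquad\Delta_i=\sum_xr_x\big(x_i-\psi_i(x)\big).$$
By (1),
$$\sum_xr_x\tilde x=c\,(0,g)\quad\text{for some }g\in\partial R(\hat\beta(c)).\tag{3}$$

**Lemma 5.** *If $\hat\beta_i(c)\Delta_i\ge0$, then $c\notin\mathcal P_i$.*

*Proof.* We use the variance-weighting identity familiar from regression adjustment [Ang98]. Let $\Phi(\theta)=\mathbb E[(X_i-\psi_i(X))\sigma(\theta\cdot\tilde X)]$ and $f=\beta_0+\sum_{j\ne i}\beta_jX_j$. Conditioning on the features other than $X_i$ gives
$$\Phi(\theta)=\mathbb E\big[\psi_i(1-\psi_i)\big(\sigma(f+\beta_i)-\sigma(f)\big)\big].$$
Hence $\Phi(\theta)$ has the sign of $\beta_i$. The claim follows from $\Phi(\hat\theta(0))=\Phi(\hat\theta(c))+\Delta_i$. ∎

### 3.2. Existence of Differentiable Cures

**Definition 6.** A design is *linear* if every $\psi_i$ is an affine function on $\Omega$.

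**Theorem 7.** *For a design $\pi$, the following are equivalent:*

1. *$\pi$ is linear;*
2. *the penalty $\beta^T\Sigma\beta$ cures $\pi$;*
3. *some differentiable penalty $\varepsilon$-cures $\pi$ for some $\varepsilon>0$.*

*A linear design is also cured by every penalty that is a function of $\|\beta\|_1$.*

*Proof.* Fix $i$, let $Z$ be the vector of the other features, and split vectors as $g=(g_i,g')$. Let $\gamma_0+\gamma\cdot Z$ be the least squares predictor of $X_i$, so that $\gamma=\Sigma_{ZZ}^{-1}\Sigma_{Zi}$ and $\gamma_0=\mathbb EX_i-\gamma\cdot\mathbb EZ$.

Suppose that $\pi$ is linear. Then $\psi_i=\gamma_0+\gamma\cdot Z$, and (3) gives $\Delta_i=c(g_i-\gamma\cdot g')$. Write $\beta=\hat\beta(c)$. For $g=2\Sigma\beta$ we get
$$g_i-\gamma\cdot g'=2\operatorname{Cov}(X_i-\psi_i,\ \beta\cdot X)=2\beta_i\operatorname{Var}(X_i-\psi_i),$$
so Lemma 5 proves statement 2.

If $R$ is a function of $\|\beta\|_1$ and $\beta_i\ne0$, then $g$ is an outer normal at $\beta$ to an $\ell^1$-ball. Hence $g_i=\operatorname{sgn}(\beta_i)\|g\|_\infty$. Since $\|\gamma\|_1=\max\psi_i-\min\psi_i<1$, Lemma 5 applies again. This proves the last assertion.

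Statement 2 clearly implies statement 3. Now assume that a differentiable penalty $R$ $\varepsilon$-cures $\pi$. We claim that $b_i$ vanishes at
$$t(\beta_0,u)=\sigma(\beta_0)\,\mathbb E\tilde X+(0,\ \gamma\cdot u,\ u)$$
for all $(\beta_0,u)\in\mathbb R\times\mathbb R^{p-1}$ near the origin. Here the coordinates are ordered as intercept, $X_i$, $Z$. Near the origin, both $t(\beta_0,u)$ and $t(\beta_0,0)=m(\beta_0,0)$ lie in $\mathcal M_\varepsilon$. The claim is trivial for $u=0$.

For $u\ne0$, let $\beta^k$ maximize $u\cdot\beta'$ on the compact set $\{\beta_i=0,\ R(\beta)\le1/k\}$. Then $\beta^k\to0$. By the Lagrange multiplier rule, a positive multiple of $\nabla R(\beta^k)$ has the form $g^k=(g_i^k,u)$. The gradient is the only subgradient, so Lemma 4(b) applies to it with both $s=e_i$ and $s=-e_i$.

For large $k$, the second inequality of Lemma 4(b) thus gives $(H^{-1}g^k)_i=0$, where $H=H(\beta_0,\beta^k)$. This means $g_i^k=H_{iZ}H_{ZZ}^{-1}u$. Since $H\to\sigma'(\beta_0)\Sigma$, we obtain $g_i^k\to\gamma\cdot u$. Therefore the points $m(\beta_0,\beta^k)+(0,g^k)$ converge to $t(\beta_0,u)$. By the first inequality of Lemma 4(b), $b_i$ vanishes at them for large $k$. The claim follows.

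Consequently $(\beta_0,u)\mapsto m^{-1}(t(\beta_0,u))$ is an immersion of a $p$-dimensional neighborhood into the $p$-dimensional space $\{\beta_i=0\}$. Its image is open in that space. The linear form $t\mapsto t_i-\gamma_0t_0-\gamma\cdot t'$ vanishes at every $t(\beta_0,u)$. Evaluating it at $m(\beta_0,0,\beta')$ shows that
$$\sum_z\mathbb P(Z=z)\big(\psi_i(z)-\gamma_0-\gamma\cdot z\big)\,\sigma(\beta_0+\beta'\cdot z)=0$$
on an open set of $(\beta_0,\beta')$, and hence everywhere by analyticity. Multiply by $e^{-\beta_0}$ and let $\beta_0\to-\infty$. The functions $\beta'\mapsto e^{\beta'\cdot z}$ are linearly independent, so $\psi_i(z)=\gamma_0+\gamma\cdot z$ for all $z$. ∎

**Remark 8.** Independent features and draws from a Pólya urn give linear designs. For $p\ge3$, however, linear designs lie in a proper algebraic subset of the simplex. So for almost every design, every differentiable penalty reverses a trend on tables whose rates are all arbitrarily close to $\frac12$.

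### 3.3. Two Features and Simpson's Paradox

For two features, there is a cure that does not need to know the design.

**Theorem 9.** *Let $p=2$. A penalty cures every design if and only if it is a function of $|\beta_1|+|\beta_2|$.*

*Proof.* Every function of one binary variable is affine. Hence every design is linear, and Theorem 7 gives sufficiency.

Conversely, let $R$ cure every design. Fix $a>0$ and signs $s_1,s_2$. Apply Lemma 4(b) to $\beta=(0,s_2a)$ and $s=(s_1,0)$. It gives one subgradient $g$ such that, for all designs,
$$s_1(g_1-\gamma g_2)\ge0,\qquad\text{where }\gamma=H_{12}/H_{22}.$$
The factors $\sigma'(\theta\cdot\tilde x)$ depend only on $x_2$, so
$$\gamma=\mathbb P(X_1=1\mid X_2=1)-\mathbb P(X_1=1\mid X_2=0).$$
This takes every value in $(-1,1)$, and hence $s_1g_1\ge|g_2|$. For $0\le t\le a$ it follows that
$$R\big(s_1t,\ s_2(a-t)\big)\ \ge\ R(\beta)+t(s_1g_1-s_2g_2)\ \ge\ R(\beta).$$
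Thus $R$ attains its minimum over this edge of the $\ell^1$-sphere at the endpoint $\beta$. By symmetry, it also does so at the other endpoint. Being convex, $R$ is constant on the edge, and therefore on the whole sphere. ∎

**Remark 10.** For $p=2$, the score equations give $\Phi(\hat\theta(0))=\mathbb E[(X_i-\psi_i)y_X]$. This is a positive combination of the rate differences in the two subpopulations. On a table with Simpson's paradox, the lasso therefore reports the trend of the subpopulations or no trend at all. It is conjectured in [WL24] that all such tables are pathological for the $\ell^2$-penalty. For the $\ell^1$-penalty, none of them is.

### 3.4. Incurable Designs

**Theorem 11.** *Let $p\ge3$, and let $\pi^\circ$ be the uniform distribution on*
$$S=\{0,\ e_1+e_2,\ e_1+e_3,\ e_2+e_3,\ e_4,\dots,e_p\}.$$
*Every design sufficiently close to $\pi^\circ$ is incurable.*

*Proof.* The set $S$ is an affine basis of $\mathbb R^p$. The gradients $\nu_x$ of its barycentric coordinates are
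$$\nu_0=-\tfrac12(e_1+e_2+e_3)-\sum_{j\ge4}e_j,\qquad\nu_{e_i+e_k}=\tfrac12(e_i+e_k-e_l),\qquad\nu_{e_j}=e_j,$$
where $\{i,k,l\}=\{1,2,3\}$ and $j\ge4$. Fix $\beta$ with $\beta_1,\beta_2,\beta_3>0$ and $\beta_j<0$ for $j\ge4$, such that the numbers $\beta\cdot x$, $x\in S$, are distinct. Each $\nu_x$ has a coordinate whose sign is strictly opposite to that of $\beta$.

We write $m_\pi$ to show the design. We claim that for $\pi=\pi^\circ$ and each unit vector $g$, there are $\beta_0$, $c>0$, $\theta^*=(\beta_0^*,\beta^*)$ and $i$ with
$$m_\pi(\theta^*)=m_\pi(\beta_0,\beta)+c(0,g),\qquad\beta_i^*\beta_i<0.\tag{4}$$

Write $(0,g)=\sum_{x\in S}\pi_x^\circ h_x\tilde x$. The $h_x$ sum to zero and do not all vanish, so one of them is positive. Consider the rates
$$y_x(c)=\sigma(\beta_0+\beta\cdot x)+ch_x,\qquad x\in S.$$
As long as they lie in $(0,1)$, the equation in (4) is solved by $\theta^*\cdot\tilde x=\operatorname{logit}y_x(c)$ for $x\in S$. This gives $\beta^*=\sum_{x\in S}\operatorname{logit}(y_x(c))\,\nu_x$.

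If $h_x>0$, then $y_x$ reaches $1$ at the time $c$ given by $1/c=h_x(1+e^{\beta_0}e^{\beta\cdot x})$. These times tend to zero as $\beta_0\to\infty$. They are distinct for large $\beta_0$, because their reciprocals are distinct affine functions of $e^{\beta_0}$. If $h_x<0$, the time at which $y_x$ reaches $0$ tends to $1/|h_x|$.

So for a large $\beta_0$, exactly one rate $y_x$ leaves $(0,1)$ first, and it leaves through $1$. As $c$ approaches that time, $\beta^*=\operatorname{logit}(y_x(c))\,\nu_x+O(1)$, and the logit tends to $+\infty$. This proves the claim.

The Jacobian of $m_{\pi^\circ}$ is invertible, since $S$ is an affine basis. By the implicit function theorem, (4) remains solvable for all pairs near $(\pi^\circ,g)$. By compactness of the sphere, it is solvable for all unit vectors $g$ and all $\pi$ in a single neighborhood of $\pi^\circ$.

Given a design in this neighborhood and any penalty, take $g$ to be the direction of a subgradient at $\beta$. After rescaling $c$, (4) violates the conclusion of Lemma 4(a). ∎

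## 4. Curable Ratios

We now determine how many designs can be cured. Following [WL24], we draw a table uniformly from the simplex on its $2^{p+1}$ entries. Its design then has the $\operatorname{Dirichlet}(2,\dots,2)$ distribution.

**Definition 12.** The *curable ratio* $\varrho_p$ is the probability that this design is curable.

Our upper bound is for outer measure and our lower bound is for inner measure, so measurability plays no role. By Theorem 9, $\varrho_2=1$.

**Theorem 13.** *There are absolute constants $K,\kappa>0$ such that, for all $p\ge3$,*
$$\exp(-K\,2^p\,p\log p)\ \le\ \varrho_p\ \le\ \exp(-\kappa\,2^p).$$

We prove the lower bound in §4.1. For the upper bound, §4.2 shows that a cure forces one vector in $\mathbb R^p$ to satisfy exponentially many linear inequalities. In §4.3 we show that they rarely have a common solution.

### 4.1. Nearly Uniform Designs

*Proof of the lower bound.* Put $\delta=1/(p\cdot(p+1)!)$. We show that the lasso cures $\pi$ whenever $|\psi_i(x)-\frac12|\le\delta$ for all $i$ and $x$.

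Let $A$ have the rows $\tilde x$, $x\in\Omega$. By the mean value theorem, the vector $r$ in (3) equals $WA(\hat\theta(0)-\hat\theta(c))$ for some positive diagonal $W$. Hence $r=P_WA^Tr=cP_W(0,g)$, where $\|g\|_\infty\le1$. By Cramer's rule, the entries of each $A_B^{-1}$ are at most $p!$ in absolute value. Proposition 3 now gives $\|r\|_1\le c/\delta$. By (3),
$$\Delta_i=cg_i-\sum_xr_x\big(\psi_i(x)-\tfrac12\big),$$
and the sum has absolute value at most $c$. If $\hat\beta_i(c)\ne0$, then $g_i=\operatorname{sgn}\hat\beta_i(c)$, so Lemma 5 applies.

The random design is obtained by normalizing $2^p$ independent variables with density $te^{-t}$. With probability at least $(\delta/4)^{2^p}$ they all lie in $[1,1+\delta]$, and then the condition on the $\psi_i$ holds. ∎

### 4.2. Isolating Subpopulations

Let $q=p-3\ge3$, and write $X=(U,Z)\in\{0,1\}^3\times\{0,1\}^q$. We call the values of $Z$ *strata*. Let $\mu_z$ and $C_z$ be the mean and covariance matrix of $U$ given $Z=z$. In this section we split vectors as $g=(g',g'')\in\mathbb R^3\times\mathbb R^q$.

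We will give $Z$ large slopes, so that the intercept selects the stratum that dominates the Hessian. Fix a transcendental number $\lambda\in(2^{1/3},2^{1/2})$, and let $a=(\lambda,\lambda^2,\dots,\lambda^q)$.

For a stratum $z$, the costs $|a\cdot(v-z)|$, $v\in\{0,1\}^q$, are distinct. Indeed, equal costs force $v=v'$ or $v+v'=2z$, and the latter also gives $v=v'$. So there is a unique affine basis $B(z)\subseteq\{0,1\}^q$ of least total cost. It is found by the greedy algorithm and contains $z$.

Call $z$ *central* if $(z_{q-2},z_{q-1},z_q)=(0,0,1)$. There are $2^{q-3}$ central strata.

**Lemma 14.** *Each stratum lies in $B(z)$ for at most $12\cdot2^{2q/3}$ central strata $z$.*

*Proof.* We use the branching of expansions in a small non-integer base, as in [EJK90]. Put $T_j=\lambda^{j+1}/(\lambda-1)$. Then $T_0<5$ and
$$T_j=T_{j-1}+a_j,\qquad a_j\le T_{j-1},\qquad a_j+a_{j-1}\le T_{j-2},$$
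where the last inequality is equivalent to $\lambda^2\le2$. By the first two relations and induction, every $\rho\in[0,T_j]$ is a subset sum of $a_1,\dots,a_j$ plus a remainder in $[0,T_0]$.

Call $\rho$ *$j$-free* if $a_j\le\rho\le T_{j-1}$. Then both $\rho$ and $\rho-a_j$ lie in $[0,T_{j-1}]$, so either choice of the $j$th digit can be completed. For $j\ge2$, one of these two numbers is $(j-1)$-free. If $\rho\le T_{j-2}$, it is $\rho$. Otherwise
$$a_{j-1}\le T_{j-2}-a_j<\rho-a_j\le T_{j-1}-a_j\le T_{j-2}.$$

For central $z$ we have $a_q\le a\cdot z\le a_q+T_{q-3}\le T_{q-1}$, because $\lambda^2\le\lambda+1$. Thus $a\cdot z$ is $q$-free. It follows that, for every $j$, the slab
$$\{v\in\{0,1\}^q:|a\cdot(v-z)|\le T_0\}$$
contains two points that differ in coordinate $j$ and agree in all higher coordinates. Their differences form a triangular basis of $\mathbb R^q$. The slab therefore spans $\mathbb R^q$ affinely, and so it contains the greedy basis $B(z)$.

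It remains to count, for fixed $v$, the $z$ with $|a\cdot(v-z)|<5$. Fix all digits $z_j$ with $3\nmid j$. Since $\lambda^3>2$, different choices of the other digits give values of $a\cdot z$ at least $2$ apart. Hence there are at most $6\cdot2^{q-\lfloor q/3\rfloor}\le12\cdot2^{2q/3}$ such $z$. ∎

Now let $A$ have the rows $(1,v)$, $v\in\{0,1\}^q$, and define linear maps $L_z\colon\mathbb R^p\to\mathbb R^3$ by
$$L_zg=g'-\sum_{v\in B(z)}\big(P_{B(z)}(0,g'')\big)_v\,\mu_v .$$

**Lemma 15.** *If $\pi$ is curable, there is $g\ne0$ such that $C_z^{-1}L_zg\ge0$ entrywise for all strata $z$.*

*Proof.* For $M>0$, apply Lemma 4(b) to $\beta=(0,0,0,Ma)$ and $s=e_1+e_2+e_3$. After normalizing, we obtain a unit vector $g_M$ with the following property. For every intercept, the solution $d=(d_0,d',d'')$ of
$$F(\beta_0,\beta)\,d=(0,g_M)$$
satisfies $d'\ge0$.

Fix $z$ and take $\beta_0=-Ma\cdot z$. Put
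$$w_v=\mathbb P(Z=v)\,\sigma'\big(Ma\cdot(v-z)\big),\qquad\xi_v=d'\cdot\mu_v,\qquad r_v=w_v(d_0+d''\cdot v+\xi_v).$$
Summing within strata turns the linear system into
$$A^Tr=(0,g_M''),\qquad\Big(\sum_vw_vC_v\Big)d'+\sum_vr_v\mu_v=g_M'.\tag{5}$$
Let $W=\operatorname{diag}(w)$. The vector $r-W\xi$ lies in the range of $WA$, so
$$r=P_W(0,g_M'')+(I-P_WA^T)W\xi.$$

Let $M\to\infty$. Since $\frac14e^{-|t|}\le\sigma'(t)\le e^{-|t|}$, the basis of least cost dominates in Proposition 3, and $P_W\to P_{B(z)}$. The weight $w_z=\mathbb P(Z=z)/4$ is constant, while all other weights tend to zero. Moreover, $P_{B(z)}A^Te_z=e_z$ because $z\in B(z)$. Hence the matrix $(I-P_WA^T)W$ tends to zero. As $\xi$ is linear in $d'$, the second equation in (5) becomes
$$\big(w_zC_z+o(1)\big)\,d'=L_zg_M+o(1).$$
Let $g$ be a limit point of the $g_M$, which do not depend on $z$. Along the corresponding subsequence, $d'\to w_z^{-1}C_z^{-1}L_zg$. This limit is therefore nonnegative. ∎

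### 4.3. Random Designs

For our random design, the conditional distributions of $U$ in the strata are independent, and each is $\operatorname{Dirichlet}(2,\dots,2)$ on $\{0,1\}^3$. Let $\mu$ and $C$ be the mean and covariance matrix of one of them.

**Lemma 16.** *There are $\eta>0$ and a set $Q\subset\mathbb R^3$ with $\mathbb P(\mu\in Q)>0$ such that, for every $h\in\mathbb R^3\setminus\{0\}$,*
$$\mathbb P\big(C^{-1}h\ge0\mid\mu\big)\le1-\eta\,\mathbf 1_Q(\mu).$$

*Proof.* We first show that no $h\ne0$ satisfies $C^{-1}h\ge0$ for all positive distributions with mean $\mu^*=(\frac12,\frac14,\frac34)$. Suppose that $h$ does.

Put masses $\frac14,\frac12,\frac14$ on the points $000,101,011$, or on the points $100,001,111$. Both distributions have mean $\mu^*$. Their covariance matrices have rank two, with kernels spanned by $\nu=(1,1,-1)$ and $\nu=(1,-1,1)$, respectively. Their adjugates are thus positive multiples of $\nu\nu^T$. Mixing in a vanishing amount of the product distribution with mean $\mu^*$ gives $(\nu\cdot h)\nu\ge0$. Both vectors $\nu$ have entries of both signs, so $h$ is orthogonal to them. That is, $h=(0,t,t)$.

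The product distribution forces $t>0$. Finally, let $U_1,U_2$ be positively correlated and let $U_3$ be independent of them. Then
$$(C^{-1}h)_1=-\frac{tC_{12}}{C_{11}C_{22}-C_{12}^2}<0,$$
a contradiction.

Now use the seven moments $\mathbb E\prod_{i\in I}U_i$, $\emptyset\ne I\subseteq\{1,2,3\}$, as affine coordinates on the simplex. By compactness of the unit sphere, there are finitely many closed cubes in the interior of the simplex with the following properties:

- they have a common side length $\ell>0$, and their centers have mean $\mu^*$;
- for each $h\neq0$, the inequality $C^{-1}h\ge0$ fails throughout one of the cubes.

All the cubes have the same projection $Q$ to the three mean coordinates. The density of the moments is supported in $[0,1]^7$. It is bounded above by some $D$, and bounded below on the cubes by some $D'>0$. Given $\mu\in Q$, each cube therefore has conditional probability at least $\eta=\ell^4D'/D$. ∎

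*Proof of the upper bound in Theorem 13.* We use a sample compression argument in the style of [LW86]. Stack the matrices $C_z^{-1}L_z$ for central $z$ into a matrix $G$. By Lemma 15, it suffices to bound the probability that the cone $\mathcal K=\{g:Gg\ge0\}$ is nontrivial.

For each set $J$ of at most $p-1$ rows, choose a nonzero $g_J\in\ker G_J$ as a measurable function of $G_J$. If $\mathcal K\ne\{0\}$, then $g_J$ or $-g_J$ lies in $\mathcal K$ for some $J$. To see this, take a basis of the rows if $\operatorname{rank}G<p$. Otherwise $\mathcal K$ is pointed, and we take $p-1$ independent rows vanishing on an extreme ray. There are at most $2^{p^2}$ choices of $J$ and the sign. Fix one, and call the resulting random vector $g$.

Let $V$ be the union of the bases $B(z)$ belonging to the rows in $J$. This is a deterministic set of at most $p^2$ strata, and $g$ depends only on the distributions of $U$ in these strata. Call a central stratum $z$ *fresh* if $B(z)\cap V=\emptyset$. In particular, $z\notin V$. By Lemma 14, for large $p$ the number of fresh strata is at least
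$$2^{q-3}-12p^2\,2^{2q/3}\ \ge\ 2^{q-4}.$$

Condition on the distributions in $V$, which fixes $g$. For fresh $z$, we have $L_zg\ne0$ almost surely. If $g''=0$, this holds because $L_zg=g'\neq0$. Otherwise $P_{B(z)}(0,g'')\ne0$, and $L_zg$ has a density, since the $\mu_v$ with $v\in B(z)$ are independent and have densities.

Next, condition also on all the means $\mu_v$. This fixes every $L_zg$. The matrices $C_z$ for fresh $z$ remain independent, each with its conditional law given $\mu_z$. Lemma 16 and the independence of the means give
$$\mathbb P(g\in\mathcal K)\ \le\ \mathbb E\prod_{z\text{ fresh}}\big(1-\eta\mathbf 1_Q(\mu_z)\big)\ \le\ \big(1-\eta\,\mathbb P(\mu\in Q)\big)^{2^{p-7}}.$$
Multiplying by $2^{p^2}$ proves the bound for large $p$. For the finitely many remaining $p\ge3$, Theorem 11 gives $\varrho_p<1$, and we decrease $\kappa$ accordingly. ∎

## 5. Conclusion and Outlook

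For $2\times2\times2$ tables, pathological regularization regimes are a defect of the penalty, and the lasso removes them. From three features on, they can be unavoidable among convex penalties that see only the design. A differentiable cure then exists only for a null set of designs. Allowing kinks gives a set of positive but doubly exponentially small measure. For most designs, a guarantee against reversals must therefore use the outcomes, as the check proposed in [WL24] does, or leave this class of penalties.

The tables behind Theorems 11 and 13 have some rates close to $0$ or $1$, and we give no bound on their sample size. It would be useful to know which designs are curable when all rates are confined to a fixed interval. Theorem 7 answers this only for differentiable penalties. We also leave open what can be achieved by nonconvex penalties and by penalties that involve the intercept.
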